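# On the Optimal Correction of Heavy-user Bias in A/B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online experiment lasting $k$ days records only the users who visit during those days, so frequent users are over-represented. Wang, Gupta, Lu, Mahmoudzadeh and Liu showed that the resulting bias is $O(k^{-1})$ when user activity has a continuously differentiable density, and that a jackknife reduces it to $O(k^{-2})$. We determine how much of this bias can be removed. Under the same hypothesis the optimal order is $k^{-4}$, and with $r$ derivatives it is $k^{-2r-2}$. We also find the minimax mean squared error, with its exact asymptotic constant, for all relative sizes of the duration and the number of users. It is attained by rescaling the usual difference in means.

## 1 Introduction

An A/B test assigns the visitors of a product at random to a new feature or to the existing one, and compares a metric between the two groups. Randomization makes the comparison valid for the users who took part. The decision to ship, however, affects everyone, including those who stayed away during the test.

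Wang et al. [1] identified this threat to external validity and named it *heavy-user bias*. In their model, each user is active on a given day with a personal probability $p$, drawn from a density $f$. For continuously differentiable $f$, they showed that the difference in means has bias $\Delta f(0)k^{-1}+O(k^{-2})$, where $\Delta$ is the population effect. They also gave a jackknife estimator with bias $O(k^{-2})$.

We ask what the best possible correction is. Suppose that $|f^{(r)}|\le M$ and $|\Delta|\le D$, and that the per-user metric has variance at most $\sigma^2$. Let the two groups contain $N_T$ and $N_C$ users, and let $n=N_T+N_C$. We prove the following.

* The smallest worst-case bias of any estimator is $(1+o(1))\,\kappa_rMD\,k^{-2r-2}$, where $\kappa_r$ is the value of a classical extremal problem. The setting of [1] is $r=1$, where the order is $k^{-4}$ and $\kappa_1\le 32$.
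* As $k,N_T,N_C\to\infty$ in any manner, the minimax mean squared error is
$$(1+o(1))\left\{\frac{\sigma^2}{N_T}+\frac{\sigma^2}{N_C}+\left(\frac{\kappa_rMD}{m^{2r+2}}\right)^2\right\},$$
where $m$ is explicit and $m^2\asymp k\min\{k,\log(nk)\}$.
* The estimator attaining this risk does not use $M$, $D$ or $\sigma$. It is also rate-optimal for every Hölder smoothness below $r$.

Section 2 reviews earlier work and fixes the notation. Section 3 proves the lower bounds, constructs estimators that attain them, and works out two examples. Section 4 lists the questions that remain.

## 2 Preliminaries

### 2.1 Heavy-user bias and unseen users

A user who never appears adds nothing to the total of a metric, but should still be counted when that total is averaged. Correcting heavy-user bias therefore amounts to counting unseen users. Work on A/B testing after [1] has compared rules for including data [2], forecast the arrival of new users [3], and monitored how representative the sample is [4]. We know of no lower bound on the bias in the model of [1].

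The activity model is known in ecology as model $M_h$. Burnham and Overton [5] applied higher-order jackknives to it, cancelling successive terms of an assumed expansion in $1/k$. Link [6] showed that the unseen fraction is not identified, and Johndrow et al. [7] showed that estimates of it can have very large risk. Our results measure how much of this ambiguity survives under smoothness.

We borrow several ideas. Polynomial estimators paired with moment-matching lower bounds were used for counting unseen classes by Wu and Yang [8], and the convex duality behind this pairing was developed by Polyanskiy and Wu [9]. For binomial mixtures in which zero counts *are* observed, the scales $k$ and $\sqrt{k\log n}$ appear in Vinayak et al. [10].

The work closest in technique is that of Lee and Kennedy [11]. They find minimax rates, up to constant factors, for a smooth mixing density at an interior point, using the same eigenvalues as our Lemma 1. Here zero counts are missing, the target is governed by the endpoint $p=0$, and we obtain exact constants. Our passage from polynomials to entire functions follows the approach of Levin and Lubinsky [12] and of Dai, Gorbachev and Tikhonov [13].

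### 2.2 Notations and assumptions

| Notation | Meaning |
|---|---|
| $Z_u$ | treatment indicator of user $u$ |
| $R_u(t)$ | indicator that $u$ is active on day $t\in\{1,\dots,k\}$ |
| $\tau_u(t),\ c_u(t)$ | treatment effect and control outcome |
| $Y_u(t)$ | outcome, equal to $R_u(t)\{Z_u\tau_u(t)+c_u(t)\}$ |
| $S_u,\ \overline Y_u$ | $\sum_tR_u(t)$ and $k^{-1}\sum_tY_u(t)$ |
| $\Pi_d$ | real polynomials of degree at most $d$ |
| $b_i(p)$ | $\binom ki p^i(1-p)^{k-i}$, whose integral is $1/(k+1)$ |

**Assumption 1** (no interference). A user's outcomes do not depend on the assignments of others.

**Assumption 2** (super population). The sequences $\{R_u(t),\tau_u(t),c_u(t)\}_{t\le k}$ are i.i.d. across users.

**Assumption 3** (randomized incremental experiment). $Z_u$ is independent of this sequence.

**Assumption 4** (recorded users). The group sizes $N_T,N_C$ are fixed. Each group consists of independent users drawn conditionally on $S_u\ge1$, for whom we see $\{R_u(t),Y_u(t)\}_{t\le k}$.

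**Remark 1.** Assumptions 1–3 describe the setting of [1]. Assumption 4 makes explicit that we condition on the numbers of users who appear, and that the number who do not appear is unknown.

Integrals and norms are over $[0,1]$ unless marked otherwise. For $s>0$ and $j=\lceil s\rceil-1$, put
$$[g]_s=\sup_{x\ne y}\frac{|g^{(j)}(x)-g^{(j)}(y)|}{|x-y|^{s-j}}.$$
For an integer $r$, this is $[g]_r=\|g^{(r)}\|_\infty$. We fix an integer $r\ge1$ and numbers $M,D,\sigma>0$. The letter $C$ denotes constants that depend only on parameters held fixed.

Taylor's formula and the equivalence of norms on $\Pi_j$ give, for every interval $I\subset[0,1]$,
$$\sup_I|g|\le C\Big(|I|^{-1}\int_I|g|+|I|^s[g]_s\Big).\tag{1}$$
For $0<s<r$ and $0<h\le1$, we use two standard facts on interpolation and smoothing [14, Chapters 2 and 6]. First,
$$[g]_s\le C\big(h^{-s}\|g\|_\infty+h^{r-s}[g]_r\big).\tag{2}$$
Second, every $f$ with $[f]_s<\infty$ has an approximation $f_h$ such that
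$$\|f-f_h\|_\infty+h^r[f_h]_r\le Ch^s[f]_s.\tag{3}$$

## 3 Methodology

### 3.1 Metric and point estimation

The estimand is the effect on the scaled single average,
$$\Delta=\mathbb E\Big\{\frac1k\sum_{t=1}^kR_u(t)\tau_u(t)\Big\}.$$
The unadjusted estimator $\widehat\Delta$ is the mean of $\overline Y_u$ in the treatment group minus its mean in the control group.

**Model 1** (Wang et al. [1]). Each user has an activity probability $p$ with density $f$. Given $p$, the indicators $R_u(t)$ are i.i.d. Bernoulli$(p)$ and independent of the variables $\tau_u(t),c_u(t)$, whose conditional means are $\tau(p),c(p)$.

Since $\overline Y_u=0$ when $S_u=0$, we have, as in [1, Lemma 1],
$$\mathbb E\widehat\Delta=\frac\Delta\rho,\qquad \rho=\rho_k=1-\int(1-p)^kf(p)\,dp.\tag{4}$$

Let $\mathcal P_s$ be the set of populations obeying Model 1 with
$$[f]_s\le M,\qquad|\Delta|\le D,\qquad \operatorname{Var}(\overline Y_u\mid S_u\ge1,Z_u=z)\le\sigma^2\quad(z=0,1).$$
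On this set, (1) gives $\|f\|_\infty\le C$, and hence $1-\rho\le C/k$. Also
$$\operatorname{Var}\widehat\Delta\le v:=\sigma^2\big(N_T^{-1}+N_C^{-1}\big),\qquad v\ge4\sigma^2/n.$$
We study
$$\mathrm{Bias}_s^*=\inf_{\check\Delta}\sup_{\mathcal P_s}|\mathbb E\check\Delta-\Delta|,\qquad \mathrm{Risk}_s^*=\inf_{\check\Delta}\sup_{\mathcal P_s}\mathbb E(\check\Delta-\Delta)^2,$$
where the infima are over all estimators.

### 3.2 Unavoidable heavy-user bias

The first lemma measures how much the counts $S_u$ reveal about each polynomial degree. Put
$$\lambda_j=\prod_{i=1}^j\frac{k+1-i}{k+1+i}.$$
This sequence is nonincreasing and vanishes for $j>k$.

**Lemma 1.**

(a) *If $d\le k$ and $Q=\sum_{i=0}^k a_ib_i\in\Pi_d$, then $\sum_i a_i^2\le(k+1)\|Q\|_2^2/\lambda_d$.*

(b) *Suppose that $g\in L^2$ and $\beta\in\mathbb R$ satisfy*
$$\int gQ=\beta\,Q(0)\quad\text{for all }Q\in\Pi_d.\tag{5}$$
*Then $(k+1)\sum_{i=1}^k\big(\int gb_i\big)^2\le2\lambda_d\big(\|g\|_2^2+k\beta^2\big)$.*

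*Proof.* Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$, so that $\|\phi_j\|_\infty=|\phi_j(0)|=\sqrt{2j+1}$. We recall Derriennic's diagonalization [15] of the symmetric operator $\mathcal Th=(k+1)\sum_ib_i\int b_ih$. It maps $p^j$ to
$$\frac{\mathbb E\{(S+1)\cdots(S+j)\}}{(k+2)\cdots(k+j+1)},\qquad S\sim\mathrm{Bin}(k,p).$$
For $j\le k$, this is a polynomial of degree $j$ with leading coefficient $\lambda_j$. Symmetry then gives $\mathcal T\phi_j=\lambda_j\phi_j$, so
$$(k+1)\sum_{i=0}^kb_i(p)b_i(q)=\sum_{j=0}^k\lambda_j\phi_j(p)\phi_j(q).\tag{6}$$

For (a), write $Q=\sum_{j\le d}q_j\phi_j$ and $h=\sum_{j\le d}q_j\phi_j/\lambda_j$. Then $Q=\mathcal Th$, so $a_i=(k+1)\int b_ih$. Therefore
$$\frac1{k+1}\sum_ia_i^2=\int h\,\mathcal Th=\sum_{j\le d}\frac{q_j^2}{\lambda_j}\le\frac{\|Q\|_2^2}{\lambda_d}.$$

For (b), let $\nu$ be the measure $g(p)\,dp$ minus a mass $\beta$ at zero. It annihilates $\Pi_d$, and $\int b_i\,d\nu=\int gb_i$ for $i\ge1$. By (6), the quantity to be bounded is at most
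$$\sum_{j>d}\lambda_j\Big(\int\phi_j\,d\nu\Big)^2\le2\lambda_d\|g\|_2^2+2\beta^2\sum_{j>d}(2j+1)\lambda_j.$$
Since $(2j+1)\lambda_j=(k-j+1)\lambda_{j-1}-(k-j)\lambda_j$, the last sum telescopes to $(k-d)\lambda_d$. ∎

We next define the highest degree that $n$ users can support. Let
$$H(x)=(1+x)\log(1+x)+(1-x)\log(1-x),$$
which increases from $0$ to $\log4$ on $[0,1]$. For $k\ge3$, define $\Lambda$ and the *effective degree* $m\in(0,k+1]$ by
$$\Lambda=\max\Big\{k,\frac n{k^{2r+1}}\Big\},\qquad H\Big(\frac m{k+1}\Big)=\min\Big\{\frac{\log\Lambda}{k+1},\log4\Big\}.\tag{7}$$

**Lemma 2.**

(a) *We have $n\le\Lambda^{2r+2}$, $\log\Lambda\asymp\log(nk)$ and $m^2\asymp k\min\{k,\log\Lambda\}$. In particular, $m^2/k\to\infty$ as $k\to\infty$.*

(b) *If $x\le1$ and $d+1\le xm$, then $d\le k$ and $\lambda_d\ge\Lambda^{-x}$. If $x\ge1$ and $d\ge xm$, then $\lambda_d\le\Lambda^{-x}$.*

*Proof.* We have $k\le\Lambda\le nk$ and $\Lambda^{2r+2}\ge k^{2r+1}\Lambda\ge n$. The series $H(x)=\sum_{j\ge1}x^{2j}/\{j(2j-1)\}$ gives $x^2\le H(x)\le x^2\log4$. This proves (a).

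For $d\le k$, we have $-\log\lambda_d=\sum_{i=1}^dH'(i/(k+1))$, and $H'$ is increasing. Hence
$$(k+1)H\Big(\frac d{k+1}\Big)\le-\log\lambda_d\le(k+1)H\Big(\frac{d+1}{k+1}\Big).$$
Both claims in (b) follow because $H$ is convex and $H(0)=0$. In the second claim, the case $d>k$ is trivial. Otherwise $m<k+1$, so the minimum in (7) is its first entry. ∎

The sharp constant comes from an extremal problem. Let $\mathcal F$ be the set of even entire functions $F$ that are real on $\mathbb R$, have $F(0)=1$, and satisfy $\sup_z|F(z)|e^{-|\operatorname{Im}z|}<\infty$. Define
$$\kappa_r=\frac1{2^{2r+1}\,r!}\ \inf_{F\in\mathcal F}\int_0^\infty|F(t)|\,t^{2r+1}\,dt.\tag{8}$$
The function $\{\sin(t/j)/(t/j)\}^j$ with $j=2r+4$ shows that $\kappa_r<\infty$. Bernstein's inequality, $\sup_{\mathbb R}|F'|\le\sup_{\mathbb R}|F|$, shows that each $F\in\mathcal F$ has $|F|\ge1/4$ on some interval of length $1/2$ in $[0,\infty)$. Thus $\kappa_r>0$.

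The next lemma is the key step. It gives a smooth perturbation that polynomials of degree $d$ cannot distinguish from a mass of users with $p=0$. The mass has the sharp size, and the perturbation is also small in $L^2$. We need both properties to obtain the exact risk.

**Lemma 3.** *For every $\kappa\in(0,\kappa_r)$ there is a constant $A$ with the following property. For each integer $d\ge A$, some $g\in C^\infty[0,1]$ satisfies (5) with $\beta=\kappa d^{-2r-2}$, and*
$$\|g^{(r)}\|_\infty\le1,\qquad\|g\|_2\le Ad^{-2r-1}.\tag{9}$$
*Moreover, $\|g\|_\infty\le Cd^{-2r}$.*

*Proof.* The last claim follows from (9), the Cauchy–Schwarz inequality, and (1) with $|I|=d^{-2}$.

Suppose the main claim is false. Then for each $A=1,2,\dots$ there is a degree $d=d_A\ge A$ for which no such $g$ exists. Call a smooth $g$ *admissible* if it satisfies (9).

*Separation.* The functionals $Q\mapsto\int gQ$ with $g$ admissible form a symmetric convex subset of the finite-dimensional dual of $\Pi_d$. This subset omits the functional $Q\mapsto\kappa d^{-2r-2}Q(0)$. So there is a nonzero $Q_A\in\Pi_d$ with
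$$\Big|\int gQ_A\Big|\le\kappa d^{-2r-2}Q_A(0)\quad\text{for all admissible }g.\tag{10}$$
A small multiple of $Q_A$ is admissible, so $Q_A(0)>0$. We normalize to $Q_A(0)=1$.

*A uniform bound.* Markov's inequality gives $\|Q_A'\|_\infty\le2d^2\|Q_A\|_\infty$. Hence, on some interval $[a,a+1/(4d^2)]\subset[0,1]$, the polynomial $Q_A$ has constant sign and $|Q_A|\ge\|Q_A\|_\infty/2$.

Fix a nonzero smooth $\psi_0\ge0$ supported in $(0,1/4)$, with $|\psi_0^{(r)}|\le1$. The function $d^{-2r}\psi_0(d^2(p-a))$ is admissible once $A\ge\|\psi_0\|_2$. Inserting it in (10) gives
$$\|Q_A\|_\infty\le B:=2\kappa\Big/\int\psi_0.$$

*Passing to the limit.* The function $Q_A(\sin^2(\theta/2))$ is a cosine polynomial of degree at most $d$, bounded by $B$. By the maximum principle, $\Psi_A(z)=Q_A(\sin^2(z/(2d)))$ satisfies $|\Psi_A(z)|\le Be^{|\operatorname{Im}z|}$. By Montel's theorem, a subsequence converges locally uniformly to some $\Psi\in\mathcal F$. Along it,
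$$Q_A(x/d^2)=\Psi_A\big(2d\arcsin(\sqrt x/d)\big)\to\Psi(2\sqrt x)$$
uniformly on bounded subsets of $[0,\infty)$.

Let $\psi\in C^\infty[0,\infty)$ have bounded support and $|\psi^{(r)}|\le1$. It need not vanish at zero. The function $d^{-2r}\psi(d^2p)$ is admissible for large $A$, so (10) gives
$$\Big|\int_0^\infty\psi(x)\Psi(2\sqrt x)\,dx\Big|\le\kappa.\tag{11}$$

*The contradiction.* Define
$$F(z)=r\int_0^1(1-y)^{r-1}\Psi(z\sqrt y)\,dy,\qquad G(x)=\frac{x^r}{r!}F(2\sqrt x).$$
Then $F\in\mathcal F$, and $G$ is the $r$-fold integral of $\Psi(2\sqrt x)$ from zero. Integration by parts turns (11) into $|\int_0^\infty G\psi^{(r)}|\le\kappa$.

Every smooth function that is bounded by one and compactly supported in $(0,\infty)$ equals $\psi^{(r)}$ for some such $\psi$, obtained by integrating from infinity. Therefore
$$\kappa\ge\int_0^\infty|G(x)|\,dx=\frac1{2^{2r+1}r!}\int_0^\infty|F(t)|\,t^{2r+1}dt\ge\kappa_r,$$
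which contradicts $\kappa<\kappa_r$. ∎

We now turn such a perturbation into populations that are hard to tell apart.

**Lemma 4.** *Let $s>0$ and $k\to\infty$. Suppose that $d$, $\beta>0$ and $g\in C^\infty[0,1]$, which vary along the sequence, satisfy (5), $[g]_s\le M$ and $\|g\|_\infty\to0$.*

(a) *If $d\ge k$, then $\mathrm{Bias}^*_s\ge(1-o(1))D\beta$.*

(b) *If $N_T,N_C\to\infty$ and $n\lambda_d(\|g\|_2^2+k\beta^2)\to0$, then $\mathrm{Risk}^*_s\ge(1-o(1))(v+D^2\beta^2)$.*

*Proof.* Note that $\beta=\int g\to0$. Fix $\varepsilon\in(0,1)$, and then a small $\delta>0$.

*The populations.* They are indexed by $\omega=\pm1$ and $\mu\in[(1-\varepsilon)D,D]$. The activity density is
$$f_\omega=1+\omega(\beta-g),$$
which integrates to one and has $[f_\omega]_s\le M$. We split it between two types of users:

* *responsive* users, with sub-density $(1-\delta)(1+\omega\beta)$;
* *inert* users, with sub-density $\delta(1+\omega\beta)-\omega g$, which is positive for large $k$.

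Every user has an independent variable $\xi_u\sim N(0,(1-\varepsilon)\sigma^2)$. Inert users have $\tau_u(t)=c_u(t)=0$. Responsive users have
$$\tau_u(t)=\frac\mu{p+\delta},\qquad c_u(t)=\frac{\xi_u-\mu N_T/n}{p+\delta}.$$
Model 1 holds, and
$$\Delta=\gamma\mu(1+\omega\beta),\qquad\gamma=(1-\delta)\int\frac p{p+\delta}\,dp<1.$$
Thus $|\Delta|\le D$ for large $k$. Also $\gamma\to1$ as $\delta\to0$.

To check the variance, put $X_u=\xi_u+(Z_u-N_T/n)\mu$. Then $\overline Y_u=V_uX_u$, where $V_u=S_u/\{k(p+\delta)\}$ for responsive users and $V_u=0$ otherwise. Given $S_u\ge1$, the first two moments of $V_u$ tend, as $k\to\infty$, to $\gamma$ and $(1-\delta)\int p^2(p+\delta)^{-2}dp$. Both limits tend to one as $\delta\to0$. Within either group,
$$\operatorname{Var}\overline Y_u\le(1-\varepsilon)\sigma^2\,\mathbb EV_u^2+D^2\operatorname{Var}V_u,$$
which is at most $\sigma^2$ for small $\delta$ and large $k$. All these populations therefore belong to $\mathcal P_s$.

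*The observations.* For a recorded user, let $W_u$ consist of the type, the activity pattern, and, for responsive users only, the value of $p$. The data are a function of $W=(W_u)$ and $X=(X_u)$. These two arrays are independent. The law of $W$ depends only on $\omega$, and the law of $X$ only on $\mu$.

Write $L_\omega$ for the law of $W_u$, and $L_0$ for the law obtained by setting $\omega=0$. Then
$$\frac{dL_\omega}{dL_0}=\frac{1+U}{1+\mathbb E_0U}.$$
Here $U=0$ for responsive users, and for inert users with $i\ge1$ active days,
$$U=-\frac{\omega(k+1)}{\delta(1+\omega\beta)}\int gb_i.$$

*Part (a).* If $d\ge k$, then $\int gb_i=\beta b_i(0)=0$ for $i\ge1$, so $L_1=L_{-1}$. With $\mu=D$, the two populations give the same law of the data, while their effects differ by $2\gamma D\beta$. Every estimator has absolute bias at least $\gamma D\beta$ under one of them. Let $\delta\to0$.

*Part (b).* Under $L_0$, each event $\{\text{inert},\,S_u=i\}$ has probability $\delta/k$. Lemma 1(b) gives $n\mathbb E_0U^2\to0$, so $n\chi^2(L_\omega,L_0)\to0$. Hence the total variation distance $\mathrm{TV}$ between the two laws of $W$ tends to zero.

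Give $\omega$ the uniform prior. Independently, give $\mu$ a fixed smooth prior that vanishes at the endpoints of its interval and has finite Fisher information $J$. The two parameters remain independent given $(W,X)$, so
$$\operatorname{Var}(\Delta\mid W,X)\ge\gamma^2\big\{(1-\beta)^2\operatorname{Var}(\mu\mid X)+(1-\varepsilon)^2D^2\beta^2\operatorname{Var}(\omega\mid W)\big\}.$$
For the second term,
$$\mathbb E\operatorname{Var}(\omega\mid W)\ge1-\mathbb E|\mathbb E(\omega\mid W)|=1-\mathrm{TV}\to1.$$
For the first, the Fisher information in $X$ is $I=N_TN_C/\{n(1-\varepsilon)\sigma^2\}=1/\{(1-\varepsilon)v\}$. The van Trees inequality [16] gives
$$\mathbb E\operatorname{Var}(\mu\mid X)\ge(I+J)^{-1}=(1-o(1))(1-\varepsilon)v.$$
Since $\mathrm{Risk}_s^*\ge\mathbb E\operatorname{Var}(\Delta\mid W,X)$, the claim follows by letting $\delta\to0$ and then $\varepsilon\to0$. ∎

These lemmas give the first half of the main result.

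**Proposition 1.** *Under Assumptions 1–4 and Model 1, let $k\to\infty$.*

(a) *For arbitrary group sizes, $\mathrm{Bias}_r^*\ge(1-o(1))\,\kappa_rMD\,k^{-2r-2}$.*

(b) *If $N_T,N_C\to\infty$, then $\mathrm{Risk}_r^*\ge(1-o(1))\{v+(\kappa_rMD)^2m^{-4r-4}\}$.*

(c) *If $N_T,N_C\to\infty$ and $0<s<r$, then eventually $\mathrm{Risk}_s^*\ge C^{-1}(v+m^{-4s-4})$.*

*Proof.* Fix $\kappa\in(0,\kappa_r)$, and let $g_d$ be the function from Lemma 3.

For (a), apply Lemma 4(a) with $d=k$ and $g=Mg_d$, and let $\kappa\uparrow\kappa_r$.

For (b), fix $x>1$ and take $d=\lceil xm\rceil$, $g=Mg_d$ and $\beta=M\kappa d^{-2r-2}$. By Lemma 2, eventually $d^2\ge k$, and
$$n\lambda_d(\|g\|_2^2+k\beta^2)\le Cn\Lambda^{-x}k^{-2r-1}\le C\Lambda^{1-x}\to0.$$
Apply Lemma 4(b), and let $x\downarrow1$ and $\kappa\uparrow\kappa_r$.

For (c), take $d=\lceil(2r+3)m\rceil$ and $g=c_0d^{2r-2s}g_d$, so that $\beta=c_0\kappa d^{-2s-2}$. By (2) with $h=d^{-2}$, we have $[g]_s\le M$ for a small constant $c_0>0$. Also $\|g\|_\infty\le Cd^{-2s}\to0$ and $k\beta^2\to0$. Lemma 2 gives $n\lambda_d\le\Lambda^{-1}$, so Lemma 4(b) applies. ∎

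**Remark 2.** In all the populations used above, $f$ and $\tau$ are infinitely differentiable. The lower bounds therefore hold within the hypotheses of [1].

### 3.3 Bias-adjusted estimator

By (4), it is enough to estimate $\rho$. We give each recorded user a weight depending on $S_u$, chosen so that the recorded users stand in for the missing ones. For $d\ge r$, define
$$e_d=\min\Big\{\|G\|_1:\ G(p)=\frac{p^r(1-p)^r}{r!}Q(p),\ \ Q\in\Pi_{d-r},\ \ Q(0)=1\Big\}.\tag{12}$$
This is a finite-dimensional convex problem that does not involve the data. Let $G_d$ be a minimizer, and put $K_d=G_d^{(r)}$. Then $K_d\in\Pi_d$ and $K_d(0)=1$.

**Lemma 5.**

(a) $|\int K_df|\le e_d[f]_r$.

(b) $d^{2r+2}e_d\to\kappa_r$ *as* $d\to\infty$.

(c) $\|K_d\|_1\le Cd^{-2}$ *and* $\|K_d\|_2\le Cd^{-1}$.

(d) $|\int K_df|\le Cd^{-2s-2}[f]_s$ *for* $0<s<r$.

*Proof.* (a) Integrate by parts $r$ times. The boundary terms vanish because $G_d$ has zeros of order at least $r$ at both endpoints.

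(b) Applying (a) to the function of Lemma 3 gives $e_d\ge\kappa d^{-2r-2}$ for every $\kappa\in(0,\kappa_r)$ and all large $d$.

For the upper bound, take $F\in\mathcal F$ for which the integral in (8) is finite. Then $F\in L^1(\mathbb R)$. Its Fourier transform $\widehat F(y)=\int_{\mathbb R}F(t)e^{-ity}dt$ is real, even and continuous, and it vanishes outside $[-1,1]$ by the Paley–Wiener theorem. With $\ell=d-r$, define $Q\in\Pi_\ell$ by
$$Q\big(\sin^2(\theta/2)\big)=\frac1{2\pi\ell}\sum_{|j|\le\ell}\widehat F(j/\ell)e^{ij\theta}.$$
At $\theta=0$ this is a Riemann sum, so $Q(0)\to F(0)=1$. Comparing Fourier coefficients shows that the right side equals $\sum_{j\in\mathbb Z}F(\ell(\theta+2\pi j))$ almost everywhere. Substituting $p=\sin^2(\theta/2)$ gives
$$\int p^r(1-p)^r|Q|\le\frac1{2^{2r+1}}\int_0^\infty|F(\ell\theta)|\,|\sin\theta|^{2r+1}d\theta\le\frac{\ell^{-2r-2}}{2^{2r+1}}\int_0^\infty|F(t)|\,t^{2r+1}dt.$$
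Use $Q/Q(0)$ in (12), let $d\to\infty$, and take the infimum over $F$.

(c) The $L^1$ Markov inequality [17] states that $\|Q'\|_1\le Cj^2\|Q\|_1$ for $Q\in\Pi_j$. Applying it $r$ times gives $\|K_d\|_1\le Cd^{2r}e_d\le Cd^{-2}$. The Legendre expansion gives $\|K_d\|_\infty\le(d+1)\|K_d\|_2$. Since $\|K_d\|_2^2\le\|K_d\|_1\|K_d\|_\infty$, it follows that $\|K_d\|_2\le(d+1)\|K_d\|_1$.

(d) Take $f_h$ from (3) with $h=d^{-2}$, and use
$$\Big|\int K_df\Big|\le\|K_d\|_1\|f-f_h\|_\infty+e_d[f_h]_r.\qquad∎$$

For $d\le k$, write $K_d=\sum_{i=0}^ka_ib_i$ and define the weights $w(i)=1-a_i$. Explicitly, if $K_d=\sum_jq_jp^j$, then $a_i=\sum_jq_j\binom ij/\binom kj$. Since $a_0=K_d(0)=1$, unseen users have weight zero. Hence
$$\mathbb E\{w(S_u)\mid S_u\ge1\}=\frac{1-\eta}\rho,\qquad\eta=\int K_df.\tag{13}$$

> **Algorithm 1** (bias-adjusted estimator, for $k\ge\max\{r,3\}$)
>
> 1. Compute $\Lambda$ and $m$ from (7), and put $x_0=1-(\log\Lambda)^{-1/2}$.
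> 2. Set $d=\max\{r,\lfloor x_0m\rfloor-1\}$, and compute the weights $w$ from $K_d$.
> 3. Let $\overline w$ be the mean of $w(S_u)$ over all $n$ recorded users.
> 4. Return $\widehat\Delta_{\rm adj}=\widehat\Delta/\max\{1,\overline w\}$.

To minimize the bias alone, we use a variant that avoids dividing by a random quantity. Take $d=k$, set aside $r+1$ users from each group, and label them $1,\dots,2r+2$. Let $\widehat\Delta'$ be the difference in means of the other users, and put
$$\widetilde\Delta=\widehat\Delta'\ \sum_{j=0}^{2r+2}\ \prod_{u=1}^ja_{S_u}.$$

The next proposition completes the main result.

**Proposition 2.** *Under Assumptions 1–4 and Model 1, let $k\to\infty$.*

(a) *For any group sizes $N_T,N_C\ge r+2$, fixed or growing,*
$$\sup_{\mathcal P_r}|\mathbb E\widetilde\Delta-\Delta|\ \sim\ \mathrm{Bias}_r^*\ \sim\ \frac{\kappa_rMD}{k^{2r+2}}.$$

(b) *If $N_T,N_C\to\infty$, then*
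$$\sup_{\mathcal P_r}\mathbb E(\widehat\Delta_{\rm adj}-\Delta)^2\ \sim\ \mathrm{Risk}_r^*\ \sim\ \frac{\sigma^2}{N_T}+\frac{\sigma^2}{N_C}+\Big(\frac{\kappa_rMD}{m^{2r+2}}\Big)^2.$$

(c) *If $N_T,N_C\to\infty$, then for every real $s\in(0,r]$ the same estimator satisfies*
$$\sup_{\mathcal P_s}\mathbb E(\widehat\Delta_{\rm adj}-\Delta)^2\ \asymp\ \mathrm{Risk}_s^*\ \asymp\ v+\big(k\min\{k,\log(nk)\}\big)^{-2s-2}.$$

*Proof.* By Proposition 1 and Lemma 2(a), only the upper bounds remain. All estimates below are uniform over the class in question.

(a) By Lemma 5, $|\eta|\le Me_k\sim\kappa_rMk^{-2r-2}$. By (13),
$$\alpha:=\mathbb E(a_{S_u}\mid S_u\ge1)=1-\frac{1-\eta}\rho=O(k^{-1}).$$
The users are independent, so
$$\mathbb E\widetilde\Delta=\frac\Delta\rho\cdot\frac{1-\alpha^{2r+3}}{1-\alpha}=\Delta\,\frac{1-\alpha^{2r+3}}{1-\eta}=\Delta\{1+\eta+O(k^{-2r-3})\}.$$

(b) and (c) The degree in Algorithm 1 satisfies $d\sim m$. Eventually $d^2\ge k$ and, by Lemma 2(b), $\lambda_d\ge\Lambda^{-x_0}$. Put $\zeta^2=\operatorname{Var}\overline w$. Lemmas 1(a) and 5(c) give
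$$\zeta^2\le\frac{\|f\|_\infty}{n\rho(k+1)}\sum_ia_i^2\le\frac{C\Lambda^{x_0}}{nk}=Ce^{-\sqrt{\log\Lambda}}\max\{n^{-1},k^{-2r-2}\}.$$
By Lemma 2(a), $k^{-2r-2}\le C(\log\Lambda)^{2r+2}m^{-4r-4}$. Since $\Lambda\to\infty$, we obtain
$$\zeta^2=o\big(v+m^{-4r-4}\big).\tag{14}$$

Put $\widehat\rho=1/\max\{1,\overline w\}$. Then
$$\widehat\Delta_{\rm adj}-\Delta=\widehat\rho\,(\widehat\Delta-\mathbb E\widehat\Delta)+\frac\Delta\rho(\widehat\rho-\rho).$$
The first summand has second moment at most $v$, because $0<\widehat\rho\le1$.

For the second summand, the map $x\mapsto1/\max\{1,x\}$ is 1-Lipschitz and sends $1/\rho$ to $\rho$. So (13) gives $\mathbb E(\widehat\rho-\rho)^2\le\eta^2/\rho^2+\zeta^2$.

The cross term is $2(\Delta/\rho)\operatorname{Cov}\{\widehat\Delta,\widehat\rho(\widehat\rho-\rho)\}$. The variable $\widehat\rho(\widehat\rho-\rho)$ is a 2-Lipschitz function of $\overline w$, so its variance is at most $4\zeta^2$. Altogether,
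$$\mathbb E(\widehat\Delta_{\rm adj}-\Delta)^2\le v+\frac{D^2\eta^2}{\rho^4}+\frac{4D\zeta\sqrt v}\rho+\frac{D^2\zeta^2}{\rho^2}.$$
Here $\rho\to1$, and by (14) the last two terms are $o(v+m^{-4r-4})$. Finally, Lemma 5 gives $|\eta|\le(1+o(1))\kappa_rMm^{-2r-2}$ on $\mathcal P_r$, and $|\eta|\le Cm^{-2s-2}$ on $\mathcal P_s$. ∎

The exact risk tells us how long a test must run before unseen users cost nothing to first order.

**Corollary 1.** *Let $k,n\to\infty$ with $N_T\asymp N_C$. Then $\mathrm{Risk}_r^*\sim v$ if and only if*
$$\frac{k\log n}{n^{1/(2r+2)}}\to\infty.$$

*Proof.* Here $v\asymp1/n$. By Proposition 2(b) and Lemma 2(a), $\mathrm{Risk}_r^*\sim v$ exactly when $k\min\{k,\log(nk)\}/n^{1/(2r+2)}\to\infty$. Both this condition and the stated one hold along subsequences with $k\ge n$, and both fail along subsequences with $k\le n^{1/(4r+5)}$. In the remaining range, the minimum is of order $\log n$. ∎

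**Remark 3.** The effective degree has three regimes:

* if $\log n=o(k)$, then $m\sim\sqrt{k\log\Lambda}$;
* if $k^{-1}\log n\to y\in(0,\log4)$, then $m\sim kH^{-1}(y)$;
* if $\liminf k^{-1}\log n\ge\log4$, then $m\sim k$.

Thus a *bias* of order $k^{-2r-2}$ is available with a handful of users, but a root mean squared *error* of that order needs exponentially many. The estimator $\widetilde\Delta$ marks the limit of bias correction, whereas Algorithm 1 also controls the variance.

**Remark 4.** Let $\mathcal L$ be the best constant in Nikolskii's inequality $\|\Phi\|_\infty\le\mathcal L\|\Phi\|_1$, for functions on $\mathbb R^{2r+2}$ whose Fourier transform is supported in the unit ball [13]. Radial averaging and polar coordinates turn (8) into $\kappa_r=\{(4\pi)^{r+1}\mathcal L\}^{-1}$. The extremal function for this inequality is studied in [18, 19]. Our proofs do not use this identity.

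### 3.4 Worked examples

**Example 1** (the jackknife). Take $f(p)=2p$, which has $[f]_1=2$. Then $k/\rho_k=k+2/(k+3)$, and the unadjusted estimator has relative bias $2/\{k(k+3)\}$. As the groups grow, the jackknife of [1] converges to
$$\Delta\Big(\frac k{\rho_k}-\frac{k-1}{\rho_{k-1}}\Big)=\Delta\Big\{1-\frac2{(k+2)(k+3)}\Big\}.$$
Its bias therefore has exact order $k^{-2}$, even for a linear density.

**Example 2** (explicit weights). Let $r=1$ and $d=2\ell+1$. Let $\varphi_j$ be the orthonormal Jacobi polynomials for the weight $p(1-p)$. They satisfy $\varphi_j(0)^2=(j+1)(j+2)(2j+3)$, so
$$\Sigma:=\sum_{j=0}^\ell\varphi_j(0)^2=\tfrac12(\ell+1)(\ell+2)^2(\ell+3).$$
The polynomial $Q=\{\Sigma^{-1}\sum_{j\le\ell}\varphi_j(0)\varphi_j\}^2$ is feasible in (12) and has objective value $1/\Sigma$. Hence
$$e_d\le\frac{32}{(d+1)(d+3)^2(d+5)},\qquad\text{and so}\qquad\kappa_1\le32.$$
For fixed $k$ and $d$, the estimator $\widehat\Delta/\max\{1,\overline w\}$ converges to $\Delta/\max\{\rho,1-\eta\}$. The relative error of this limit is at most $|\eta|/(1-|\eta|)$.

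Table 1 evaluates these formulas with $d$ equal to the largest odd integer not exceeding $k$. It compares bias only. As Remark 3 explains, such high degrees need very large samples.

**Table 1.** Absolute relative bias in the large-sample limit.

| | $k=7$ | $k=14$ | $k=28$ |
|---|---|---|---|
| Unadjusted, $f(p)=2p$ | $1/35$ | $1/119$ | $1/434$ |
| Jackknife [1], $f(p)=2p$ | $1/45$ | $1/136$ | $1/465$ |
| Example 2, every $f$ with $[f]_1\le2$ | $\le1/149$ | $\le1/1007$ | $\le1/12599$ |

## 4 Concluding Remarks

We have determined how far heavy-user bias can be corrected in the model of Wang et al. Under their smoothness hypothesis, the order $k^{-2}$ improves to $k^{-4}$, and no estimator does better in the worst case. For every integer smoothness, both the minimax bias and the minimax mean squared error are determined up to a factor $1+o(1)$.

Several questions remain. For non-integer smoothness we obtain the optimal rate for the risk, but not the constant. The degree in Algorithm 1 is tuned asymptotically, and a test of one or two weeks would call for a finite-sample choice. It would also be useful to treat the double-average metric, activity densities that are unbounded near zero, and activity that depends on the day of the week.
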